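# The critical bandwidth of frequency estimation from random time samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomly placed sampling instants produce no aliasing, so they put no obvious limit on the band in which a line spectrum may be sought. We show that total variation minimization has such a limit, and find its exponential growth rate. Let a fixed sum of $K\ge2$ tones be sampled without noise at $M$ independent uniform instants in a unit window. The widest band in which it is recovered almost surely has width $e^{(\kappa+o(1))M}$, where $\kappa\ge0$ solves a convex variational problem involving the Bessel function $I_0$. For two tones, $\kappa>0$ exactly when they are in phase at some interior instant. If this happens twice, $\kappa$ is an explicit integral. For $K=F^{o(1)}$ tones with independent uniform frequencies and phases in a band of width $F$, recovery has a sharp threshold at $M=\ln F/\kappa_K$. The constant is explicit, with $\kappa_2\approx0.92$ and $\kappa_K\sim1/K$.**

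***Index Terms*—Atomic norm, total variation, line spectrum, irregular sampling, Nyquist limit, large deviations.**

## I. Introduction

### A. Problem statement and the main contribution

Let $\mathbb I=[-1/2,1/2]$ be the observation window, $\mathbb T$ the unit circle, and $e_f(t)=e^{\mathrm i2\pi ft}$. For instants $t_1,\dots,t_M\in\mathbb I$ put $\boldsymbol\gamma(f)=[e_f(t_1)\ \cdots\ e_f(t_M)]^\intercal$. The data are

$$\boldsymbol y=\sum_{k=1}^K a_k\boldsymbol\gamma(f_k),\qquad \phi_k=a_k/|a_k|, \tag{1}$$

with distinct real $f_k$ and nonzero complex $a_k$. Given $F>0$, the total variation minimization approach (TVMA) seeks the complex measure $s$ on $[-F/2,F/2]$ of least total variation such that $\int\boldsymbol\gamma\,\mathrm ds=\boldsymbol y$. The least value is the atomic norm $\|\boldsymbol y\|_{\mathcal A}$. We say that TVMA *succeeds* if $\sum_k a_k\delta_{f_k}$ is the unique minimizer.

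Mahata and Hyder [1] proposed a semidefinite program for TVMA with arbitrary instants. Their problem takes $F$ as an input. On a sampling grid, aliasing limits this input. Off the grid it need not: if $(t_2-t_1)/(t_3-t_1)$ is irrational, no two vectors $\boldsymbol\gamma(f)$ are collinear. This raises the following question:

*With $M$ irregular samples, how large can $F$ be before TVMA fails?*

Throughout, $t_1,t_2,\dots$ are independent and uniform on $\mathbb I$. This is the arbitrary sampling scheme of [1], except that no instants are pinned to the ends of the window. Success persists when samples are added, and when the band shrinks but still contains the tones. We define the *critical bandwidth*

$$F_M=\sup\big(\{1\}\cup\{F:\ \text{TVMA succeeds}\}\big).$$

The answer involves two conjugate radial convex functions on $\mathbb C$. With $U$ uniform on $\mathbb T$, let

$$\Lambda(u)=\ln \mathsf E\,e^{\operatorname{Re}(\bar uU)}=\ln I_0(|u|),\qquad J(z)=\sup_u\{\operatorname{Re}(\bar uz)-\Lambda(u)\}. \tag{2}$$

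Time integrals are over $\mathbb I$. We write $\mathbb L^2=L^2(\mathbb I)$, $\hat c(f)=\int c\,\bar e_f$ and $\|\hat c\|_\infty=\sup_{\mathbb R}|\hat c|$. Let

$$x=\frac1K\sum_k\phi_ke_{f_k},\qquad \mathcal C=\{c\in\mathbb L^2:\ \hat c(f_k)=\phi_k\|\hat c\|_\infty\ \text{for all }k\}. \tag{3}$$

Our main result needs neither frequency separation nor random phases.

**Theorem 1.** *Fix any signal with $K\ge2$ tones. Almost surely,*

$$\lim_{M\to\infty}\frac{\ln F_M}{M}=\kappa:=\sup_{c\in\mathcal C}\Big\{\|\hat c\|_\infty-\int\Lambda(c)\Big\}. \tag{4}$$

*Moreover $0\le\kappa\le\int J(x)<\infty$, and $\kappa>0$ if and only if $\mathcal C\ne\{0\}$.*

For two tones, call $t$ a *peak* if $\phi_1e_{f_1}(t)=\phi_2e_{f_2}(t)$. Peaks recur with period $1/|f_2-f_1|$.

**Theorem 2.** *Let $K=2$. Then $\kappa>0$ if and only if $(-1/2,1/2)$ contains a peak. If it contains at least two peaks, in particular if $|f_2-f_1|>2$, then*

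$$\kappa=\int J\big(\cos\{\pi(f_2-f_1)(t-t_0)\}\big)\,\mathrm dt,$$

*where $t_0$ is any peak.*

Thus arbitrarily close tones tolerate an exponentially wide band, provided that they come into phase inside the window.

In the third result the tones spread over the whole band and their number may grow. For independent uniform $U_1,\dots,U_K\in\mathbb T$ let

$$S_K=\frac1K\sum_kU_k,\qquad \kappa_K=\mathsf E\,J(S_K). \tag{5}$$

**Theorem 3.** *Let $F\to\infty$, $K\ge2$ and $\ln K=o(\ln F)$. Let the $f_k$ be uniform on $[-F/2,F/2]$ and the $\phi_k$ uniform on $\mathbb T$, all independent of each other and of the instants. The moduli $|a_k|>0$ are arbitrary. For fixed $\epsilon\in(0,1)$,*

$$\Pr\{\text{TVMA succeeds}\}\to\begin{cases}1,& M\ge(1+\epsilon)\ln F/\kappa_K,\\ 0,& M\le(1-\epsilon)\ln F/\kappa_K.\end{cases}$$

*In addition, $\kappa_K=1/K+O(K^{-2})$.*

Numerical quadrature gives $\kappa_2=\frac2\pi\int_0^{\pi/2}J(\cos\theta)\,\mathrm d\theta\approx0.92$. For two random tones the admissible band therefore grows roughly like $2.5^M$. For many tones the threshold is $K\ln F$, with leading constant one.

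### B. Contributions relative to the literature

Astronomers have studied the Nyquist limit of irregular data through aliases of the sampling pattern [2], [3]. The limit found here has a different cause: many distant frequencies together fit the data more cheaply than the true tones.

For frequencies on a grid, $O(K\ln F)$ random samples suffice [4], [5]. For separated off-grid frequencies with random phases, Tang et al. [6] require a number of order $\max\{\ln^2F,\ K\ln K\ln F\}$. Poon, Keriven and Peyré [7] remove the random phase assumption, with bounds linear in $K$ up to logarithmic factors. These conditions are sufficient only, and their constants are not sharp. For the model of Theorem 3 we remove the extra logarithms, identify the constant and prove the converse.

Sharp thresholds are known for Gaussian measurements [8], and have recently been obtained for partial Fourier matrices with sparsity proportional to the grid size [9]. Those results do not cover continuous frequencies or an exponentially wide band. We know of no earlier determination of the exponent (4) or of the constants (5).

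Several ingredients have precedents. Dual certificates follow [4], [10], and the use of random phases to control an interpolating certificate follows [6]. The obstruction in Theorem 2 is related to that for close spikes of opposite sign [11]. The use of the Cramér transform to locate a random convex hull goes back to Dyer, Füredi and McDiarmid [12]; see [13] for recent work. That theory concerns independent points, whereas our exponentially many atoms are generated by only $M$ random numbers. We handle this by combining a Parseval estimate with the truncated importance sampling argument of Chatterjee and Diaconis [14].

## II. Theory

Below, $C$ is a positive constant that may change from line to line. For a function $z$ on $\mathbb I$, the vector of its samples is $\boldsymbol z$. We give $\mathbb L^2$ the real inner product $\langle c,z\rangle=\operatorname{Re}\int c\bar z$.

### A. Certificates and duality

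**Proposition 1.** *Let the band contain the tones.*

*(a) TVMA succeeds if the $\boldsymbol\gamma(f_k)$ are linearly independent and some $Q(f)=\sum_jd_j\bar e_f(t_j)$ satisfies $Q(f_k)=\lambda\phi_k$ for all $k$, with $|Q|<\lambda$ elsewhere in the band.*

*(b) TVMA fails if $\|\boldsymbol x\|_{\mathcal A}<1$.*

*Proof:* (a) Every feasible $s$ has $\int\bar Q\,\mathrm ds=\lambda\sum|a_k|$. Its total variation is thus at least $\sum|a_k|$, with equality only if it is supported on the tones. Linear independence gives uniqueness.

(b) Write $\boldsymbol y=\eta\boldsymbol x+\sum_k(|a_k|-\eta/K)\phi_k\boldsymbol\gamma(f_k)$ with small $\eta>0$. Then $\|\boldsymbol y\|_{\mathcal A}<\sum|a_k|$. ∎

The next lemma turns an approximate certificate into an exact one on a bounded band. Let $d(f)=\min_k|f-f_k|$ and $R>\max_k|f_k|$.

**Lemma 1.** *Let $\mathcal V$ be either $\{\hat c:c\in\mathbb L^2\}$, or the span of the functions $f\mapsto\bar e_f(t_j)$ for infinitely many distinct $t_j\in\mathbb I$. Then $\mathcal V$ contains a Hermite basis $p_1,\dots,p_{2K}$ for values and first derivatives at the tones. It also contains a function $p$ with $p(f_k)=\phi_k$ and $|p|\le1-bd^2$ on $[-R,R]$, for some $b>0$.*

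*Suppose that $g_n(f_k)=\lambda_n\phi_k$, $|g_n|\le\lambda_n$ on $[-R,R]$, and $q_n-g_n\to0$ in $C^2[-R,R]$. For every $\eta>0$ there are coefficients $\beta_{nl}\to0$ such that, for large $n$,*

$$Q_n=q_n+\eta p+\sum_l\beta_{nl}p_l$$

*equals $(\lambda_n+\eta)\phi_k$ at $f_k$ and has modulus below $\lambda_n+\eta$ elsewhere in $[-R,R]$.*

Let $\mathcal D_R$ be the closed conic hull in $\mathbb L^2$ of $\{x-\phi e_f:\ |f|\le R,\ \phi\in\mathbb T\}$.

**Lemma 2.** *We have $\int J(x)<\infty$, and*

$$\kappa=\inf_R\ \min_{z\in x+\mathcal D_R}\int J(z). \tag{6}$$

Both lemmas are proved in Appendix B, using the estimates of Appendix A.

### B. Distant frequencies

For $c\in\mathbb L^2$ define

$$q(f)=\frac1M\sum_jc(t_j)\bar e_f(t_j),\qquad \Psi(f,\phi)=\int\exp\{\operatorname{Re}(\bar\phi c\bar e_f)-\Lambda(c)\}. \tag{7}$$

**Lemma 3.** *Let $F\ge1$, $\eta>0$ and $\Omega\subset[-F/2,F/2]$. Suppose that $\Psi\le e^\eta$ on $\Omega\times\mathbb T$. With probability at least $1-CM^2e^{-\eta M}$,*

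$$\sup_\Omega|q|\le\frac1M\sum_j\Lambda(c(t_j))+\frac{\ln F}M+2\eta+\frac C{M^2}\sum_j|c(t_j)|.$$

*Proof:* Fix $(f,\phi)\in\Omega\times\mathbb T$. By the exponential Markov inequality, $M\operatorname{Re}\{\bar\phi q(f)\}-\sum_j\Lambda(c(t_j))$ exceeds $\ln F+2\eta M$ with probability at most $e^{-\eta M}/F$. Take a union bound over a $1/M$-net of $\Omega\times\mathbb T$ with at most $CFM^2$ points. The last term covers the error between net points. ∎

The matching converse shows what distant frequencies can fit.

**Lemma 4.** *For each $\epsilon\in(0,1)$ there is $\delta>0$ with the following property for all large $N$, all $M\le N^\delta$ and every measurable $z:\mathbb I\to\mathbb C$. Outside an event of probability at most $N^{-\delta}$, the conditions*

$$\max_j|z(t_j)|\le1-N^{-\delta},\qquad \sum_jJ(z(t_j))\le(1-\epsilon)\ln N \tag{8}$$

*imply that $\boldsymbol z$ is an interior point of the convex hull of $\boldsymbol\gamma(1),\dots,\boldsymbol\gamma(N)$.*

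Appendix C gives the proof.

### C. Proof of Theorem 1

The bounds on $\kappa$ follow from $0\in\mathcal C$ and Lemma 2. Since $\Lambda(u)\le|u|^2/4$, a small positive multiple of any nonzero $c\in\mathcal C$ gives a positive value in (4). It remains to locate $F_M$. Put $F=e^{\alpha M}$.

*1) Success when $0<\alpha<\kappa$:* Choose $c\in\mathcal C$ and $\eta>0$ with $\lambda:=\|\hat c\|_\infty=\int\Lambda(c)+\alpha+5\eta$. For $v\in\mathbb T$, the Bessel expansion reads

$$e^{\operatorname{Re}(u\bar v)-\Lambda(u)}=1+\sum_{l\ne0}w_l(u)\bar v^l,\qquad \sum_{l\neq0}|w_l(u)|\le e^{|u|-\Lambda(u)}\le C(1+|u|).$$

Hence $|\Psi(f,\phi)-1|\le\sum_{l\ne0}|\widehat{w_l\circ c}(lf)|$. This tends to zero as $|f|\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence.

Fix $R>\max|f_k|$ such that $\Psi\le e^\eta$ for $|f|\ge R$. Lemma 3, the Borel–Cantelli lemma and the strong law give, almost surely for large $M$,

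$$|q(f)|\le\lambda-2\eta,\qquad R\le|f|\le F/2.$$

The strong law in the separable Banach space $C^2[-R,R]$ also gives $q\to\hat c$ there.

Apply Lemma 1 with the space spanned by the sampled exponentials. The functions $p,p_l$ use finitely many instants and are bounded on $\mathbb R$. We can therefore make the total correction smaller than $\eta$ on $\mathbb R$ for large $M$. The Hermite basis shows that the $\boldsymbol\gamma(f_k)$ are linearly independent, so Proposition 1(a) applies.

*2) Failure when $\alpha>\kappa$:* By (6), choose $R$ and $z\in x+\mathcal D_R$ with $\int J(z)<\alpha$. Almost surely,

$$\frac1M\sum_jJ(z(t_j))\to\int J(z),\qquad \max_{j\le M}J(z(t_j))=o(M).$$

By (10) below, conditions (8) eventually hold with $N=\lfloor F/2\rfloor$ and some fixed $\epsilon$. Lemma 4 and Borel–Cantelli place $\boldsymbol z$ in the interior of the atomic unit ball for all large $M$.

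The function $z$ is the almost everywhere limit of a fixed sequence of finite sums

$$z'=x+\sum_lb_l(x-\psi_le_{g_l}),\qquad b_l\ge0,\quad \psi_l\in\mathbb T,\quad |g_l|\le R.$$

Almost surely this sequence converges at every $t_j$. Thus some $z'$ has $\|\boldsymbol z'\|_{\mathcal A}<1$. Once $F\ge2R$,

$$\Big(1+\sum_lb_l\Big)\|\boldsymbol x\|_{\mathcal A}\le\|\boldsymbol z'\|_{\mathcal A}+\sum_lb_l<1+\sum_lb_l.$$

Proposition 1(b) completes the proof. ∎

### D. Evaluation of the exponent

The bound $\kappa\le\int J(x)$ suggests the certificate $c=\nabla J(x)$. Being nonlinear in $x$, it contains intermodulation frequencies such as $2f_1-f_2$. We must show that these do not dominate the true tones. Appendix D does this for two fixed tones and proves Theorem 2. For random tones a symmetry argument is available.

**Lemma 5.** *Let $K\ge2$ and $\alpha<\kappa_K$. There are $\lambda>0$ and a trigonometric polynomial $P=\sum_mb_mU^m$ on $\mathbb T^K$ such that each $U_k$ has coefficient $\lambda$, all other coefficients have modulus below $\lambda$, and $\lambda-\mathsf E\Lambda(P)>\alpha$.*

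Lemma 5 is proved in Appendix E, and Theorem 3 in Appendix F.

## III. Conclusions

With noiseless samples at independent uniform instants, TVMA has a bandwidth limit even though there is no aliasing. We have found its exponent for every fixed line spectrum with at least two tones, and the sharp sample threshold for $F^{o(1)}$ random tones. The limit belongs to the estimator, so a more accurate solver cannot remove it. The results are first-order asymptotics. Finite-sample corrections and noisy data are not treated.

## Appendix

### A. Estimates for $\Lambda$ and $J$

The function $\Lambda$ is 1-Lipschitz. The power series and the large-argument asymptotics of $I_0$ give

$$\Lambda(u)\le|u|^2/4,\qquad \Lambda(u)=|u|^2/4+O(|u|^4),\qquad e^{|u|-\Lambda(u)}\le C(1+|u|). \tag{9}$$

For $u\ge0$, $\Lambda''(u)$ is the variance of $\cos\theta$ under the density proportional to $e^{u\cos\theta}$. It is positive, and asymptotic to $1/(2u^2)$ by Laplace's method. Hence $\Lambda''(u)\asymp(1+u)^{-2}$ and $1-\Lambda'(u)\asymp(1+u)^{-1}$. Also $J(\Lambda'(u))=\int_0^u\xi\Lambda''(\xi)\,\mathrm d\xi$.

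It follows that $J(z)=\infty$ for $|z|\ge1$. For $|z|<1$, with $\ell(z)=\ln\{e/(1-|z|)\}$,

$$J(z)\asymp|z|^2\ell(z),\qquad J(z)=|z|^2+O(|z|^4\ell(z)). \tag{10}$$

If $u=\nabla J(z)$, then $|u|^2/(1+|u|)^2\le CJ(z)$. Taylor's formula therefore gives

$$\Lambda((1+\theta)u)-(1+\theta)\Lambda(u)\le(\theta+C\theta^2)J(z),\qquad \theta\ge0. \tag{11}$$

Finally, define $J_n$ by restricting the supremum in (2) to $|u|\le n$. Then $J_n$ is radial, convex and continuously differentiable, the maximizer is $\nabla J_n(z)$, and $J_n\uparrow J$.

### B. Proofs of Lemmas 1 and 2

*1) Lemma 1:* A functional on $C^2[-R,R]$ that annihilates $\mathcal V$ defines a compactly supported distribution. Its Fourier transform is entire and vanishes on a set with an accumulation point. So the functional is zero, and $\mathcal V$ is dense. In particular the Hermite basis exists.

Choose a smooth $p_0$ with $p_0(f_k)=\phi_k$ and $|p_0|\le1-2bd^2$. A function $h$ with double zeros at the tones obeys $|h|\le\|h\|_{C^2}d^2$. Approximating $p_0$ and correcting with the Hermite basis therefore gives $p$.

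Now choose $\beta_{nl}$ so that $q_n-g_n+\sum_l\beta_{nl}p_l$ has double zeros at the tones. Then $\beta_{nl}\to0$ and $|Q_n|\le\lambda_n+\eta-(\eta b-o(1))d^2$. ∎

*2) Lemma 2:* The function $1-|x|^2$ is real analytic. It is not identically zero, since $|x|^2$ has mean $1/K$ over $\mathbb R$. Thus $\ell(x)$ and $J(x)$ are integrable.

The dual cone of $\mathcal D_R$ is

$$\mathcal C_R=\{c:\ |\hat c|\le\langle c,x\rangle\text{ on }[-R,R]\}\supset\mathcal C.$$

Its members satisfy $\hat c(f_k)=\phi_k\langle c,x\rangle$. Fenchel's theorem states that $\inf(\Phi+g)=-\min_z\{\Phi^*(z)+g^*(-z)\}$ for finite continuous convex $\Phi$ and proper convex $g$. Also, the conjugate of $\Phi(c)=\int\Lambda(c)$ on $\mathbb L^2$ is $\int J$; see [15] for both facts. Take $g=-\langle\cdot,x\rangle$ on $\mathcal C_R$ and $g=+\infty$ elsewhere. We obtain

$$\nu_R:=\min_{z\in x+\mathcal D_R}\int J(z)=\sup_{c\in\mathcal C_R}\Big\{\langle c,x\rangle-\int\Lambda(c)\Big\}\ge\kappa.$$

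It remains to show that $0<\beta<\inf_R\nu_R$ implies $\kappa\ge\beta$. For large integers $R$ choose $c_R\in\mathcal C_R$ with

$$\lambda_R:=\langle c_R,x\rangle\ge\beta+\int\Lambda(c_R).$$

Put $r=(1+|x|)/2$. Since $\Lambda(c_R)\ge r|c_R|-J(r)$,

$$\int(1-|x|)|c_R|\le2\int J(r)<\infty.$$

Hence the measure of $\{|c_R|>n\}$ tends to zero as $n\to\infty$, uniformly in $R$. By (9),

$$0\le|c_R|-\Lambda(c_R)\le C+\ln\{1+(1-|x|)|c_R|\}+\ell(x),$$

so these differences are uniformly integrable.

Fix $0<\epsilon<\beta/4$. Choose $n$ so that $h_R=c_R\mathbf 1_{\{|c_R|>n\}}$ satisfies $\|h_R\|_1\le\int\Lambda(h_R)+\epsilon$ for all $R$. Along a subsequence, the bounded functions $c_R-h_R$ converge weakly to some $w$. Weak lower semicontinuity gives, eventually,

$$\int\Lambda(w)+\|h_R\|_1\le\lambda_R-\beta+2\epsilon. \tag{12}$$

Fix $R_0>\max|f_k|$ with $|\hat w|\le\epsilon$ outside $[-R_0,R_0]$. By (12), $|\hat w+\hat h_R|\le\lambda_R-\epsilon$ outside this interval. Inside it, weak convergence gives $\hat w+\hat h_R-\hat c_R\to0$ in $C^2$.

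Lemma 1 now corrects $w+h_R$ by a function of $L^1$ norm below $\epsilon$. The result is a member $c$ of $\mathcal C$ with $\|\hat c\|_\infty\ge\lambda_R$. By (12) and the Lipschitz property, $\int\Lambda(c)\le\lambda_R-\beta+3\epsilon$. Thus $\kappa\ge\beta-3\epsilon$, and we let $\epsilon\to0$. ∎

### C. Proof of Lemma 4

Put $\rho=N^{-\delta}$ and $H=\lceil N^{10\delta}\rceil$. The inequalities below hold when $\delta$ is small enough in terms of $\epsilon$ and $N$ is large. We may assume $|z|\le1$.

*1) Freezing the target:* Round the real and imaginary parts of $z$ toward zero to multiples of $1/H$. The resulting function $\zeta$ takes at most $9H^2$ values. Condition on its sample vector $\boldsymbol\zeta$.

Except with probability $9M/H^2$, each observed value is taken on a set of measure at least $H^{-4}$. The $t_j$ are then conditionally independent, with densities $\pi_j\le H^4$. Parseval's identity gives $\sum_{n\in\mathbb Z}|\hat\pi_j(n)|^2\le H^4$. Since $|\zeta|\le|z|$, we may assume that $\boldsymbol\zeta$ satisfies (8).

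*2) Most pairs of atoms are nearly independent:* Define $X_n\in\mathbb T^M$ by $X_n(j)=e^{\mathrm i2\pi(nt_j+\xi_{nj})}$. Here the $\xi_{nj}$ are new independent variables with the triangular density on $[-1/H,1/H]$. The Fourier coefficients $\tau_l$ of this density are nonnegative and sum to $H$.

For $n\ne n'$, the density of $(X_n(j),X_{n'}(j))$ relative to Haar measure differs from $1$ by at most

$$D_j(n,n')=\sum_{(l,l')\ne(0,0)}\tau_l\tau_{l'}|\hat\pi_j(ln+l'n')|.$$

For fixed $(l,l')\ne(0,0)$, each integer equals $ln+l'n'$ for at most $N$ pairs in $\{1,\dots,N\}^2$. Minkowski's inequality gives $\sum_{n,n'}D_j(n,n')^2\le NH^8$.

Call a pair *good* if $n\ne n'$ and $D_j(n,n')\le1/(MH)$ for all $j$. At most $N+M^3H^{10}N\le NH^{11}$ pairs are not good. For a good pair, the joint density of $(X_n,X_{n'})$ is within $2/H$ of $1$.

Let $\mathcal G$ be the set of indices that occur in a good pair. Then $|\mathcal G|\ge N-H^{11}\ge N/2$, and $X_n$ has density at most $2$ for $n\in\mathcal G$.

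*3) Reweighting:* Let $\boldsymbol w$ be one of the $4M$ vectors obtained by adding $\pm\rho/2$ or $\pm\mathrm i\rho/2$ to one entry of $\boldsymbol\zeta$. By (8) and (10), $\sum_jJ(w_j)\le(1-3\epsilon/4)\ln N$. With $u_j=\nabla J(w_j)$, the function

$$W(X)=\exp\sum_j\{\operatorname{Re}(\bar u_jX(j))-\Lambda(u_j)\}$$

is a probability density on $\mathbb T^M$ with mean $\boldsymbol w$.

By (11), some $\theta>0$ depending only on $\epsilon$ gives $\int W^{1+\theta}\le N^{\theta(1-\epsilon/2)}$. Set $B=N^{1-\epsilon/4}$ and $\tilde W=W\mathbf 1_{\{W\le B\}}$. Then

$$\int(W-\tilde W)\le N^{-\theta\epsilon/4}\le1/H.$$

Let $h$ be $1$ or a coordinate function, and put $g=\tilde Wh-\int\tilde Wh$. Then $\int g=0$, $\int|g|\le2$ and $|g|\le2B$. So $|\mathsf E\,g(X_n)\overline{g(X_{n'})}|$ is at most $8/H$ for good pairs, and at most $8B$ for all pairs in $\mathcal G^2$. Therefore

$$\mathsf E\Big|\frac1{|\mathcal G|}\sum_{n\in\mathcal G}g(X_n)\Big|^2\le\frac8H+\frac{32BH^{11}}N\le\frac9H.$$

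All $4M(M+1)$ such averages have modulus at most $H^{-1/4}$, except with probability $36M(M+1)H^{-1/2}$. The two exceptional probabilities sum to less than $N^{-\delta}$.

Outside these events, the convex combination of the $\boldsymbol\gamma(n)$, $n\in\mathcal G$, with weights proportional to $\tilde W(X_n)$ is within $CH^{-1/4}$ of $\boldsymbol w$ in each entry. Given any nonzero $\boldsymbol v\in\mathbb C^M$, choosing the best $\boldsymbol w$ yields

$$\max_n\operatorname{Re}\,\boldsymbol v^*\{\boldsymbol\gamma(n)-\boldsymbol z\}\ge(\rho/3-CMH^{-1/4})\|\boldsymbol v\|_\infty>0.$$

By the separation theorem, $\boldsymbol z$ is an interior point. ∎

### D. Proof of Theorem 2

Let $\Delta=f_2-f_1>0$.

*1) No interior peak:* This case means that the principal argument satisfies $|\arg(\phi_2/\phi_1)|\ge\pi\Delta$. Suppose $c\in\mathcal C$ and $\|\hat c\|_\infty=1$. The function $h=\operatorname{Re}(\bar\phi_1\hat c)$ extends to a real entire function of exponential type at most $\pi$, bounded by $1$ on $\mathbb R$. Every such function obeys $h'^2+\pi^2h^2\le\pi^2$ [16], so $\arccos h$ is $\pi$-Lipschitz.

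Now $\arccos h$ rises from $0$ at $f_1$ to at least $\pi\Delta$ at $f_2$. Hence $h(f)=\cos\pi(f-f_1)$ on $[f_1,f_2]$, and thus everywhere. This contradicts the decay of $\hat c$. So $\mathcal C=\{0\}$ and $\kappa=0$.

*2) An interior peak $t_0$:* Put $\theta=\pi\Delta(t-t_0)$. Multiplying the signal by a unit tone does not change $\kappa$. We may thus take the two unit tones to be $e^{\pm\mathrm i\theta}$, so that $x=\cos\theta$. For small $h>0$ define

$$\chi(\omega)=(1+B\omega^2)\Big(\frac{\sin h\omega}{h\omega}\Big)^3,\qquad \frac B{1+B}=3\sum_{n\ge1}\frac{h^2}{n^2\pi^2-h^2}.$$

Then $B=h^2/2+O(h^4)\le h^2$. By the product formula for the sine, $\ln\chi$ is concave in $\omega^2$ for $|h\omega|<\pi$, and stationary at $\omega^2=1$. For $|h\omega|\ge\pi$ we have $|\chi|\le(1+\pi^2)/\pi^3<\chi(0)$.

So $|\chi|$ is largest at $\omega=\pm1$, where $\chi>0$. By the Paley–Wiener theorem, $\chi(\omega)=\int c\,e^{-\mathrm i\omega\theta}$ for a square integrable $c$ supported in $|\theta|\le3h$. For small $h$ this is a nonzero member of $\mathcal C$, so $\kappa>0$.

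*3) Two interior peaks:* Keep this normalization, with $\theta=0$ and $\theta=\pi$ inside the window. Fix $R$ and $z\in x+\mathcal D_R$ with $|z|\le1$. By Lemma 2, it suffices to show $\int J(z)\ge\int J(x)$.

Let $v=\operatorname{Re}z-\cos\theta$, and let $g$ be the derivative of $J_n$ on the real line. We shall prove

$$\int g(\cos\theta)\,v\,\mathrm d\theta\ge0. \tag{13}$$

Convexity then gives $\int J(z)\ge\int J_n(\operatorname{Re}z)\ge\int J_n(x)$, and we let $n\to\infty$.

*Regularity.* Take $p=\hat c$ from Lemma 1. Each generator of $\mathcal D_R$ satisfies $\langle c,x-\phi e_f\rangle\ge b\,d(f)^2$. By Taylor's formula it lies within $Cd(f)^2$, in $C^2(\mathbb I)$, of the span of the functions $e_{f_k}$ and $te_{f_k}$. This span has finite dimension, so every finite conic combination $w$ obeys $\|w\|_{C^2}\le C\|w\|_2$. By the Arzelà–Ascoli theorem, $v$ is a $C^1$ limit of conic combinations of

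$$v_{\omega,\varphi}=\cos\theta-\cos(\omega\theta+\varphi),\qquad 0\le\omega\le2R/\Delta,\quad \varphi\in\mathbb R/2\pi\mathbb Z.$$

*Odd harmonics.* We claim that (13) holds strictly for $v_{m,0}$ when $m\ge3$ is odd. The function $g$ is odd, continuous and nondecreasing. On $[-1,1]$ it is therefore a positive mixture of the steps $\operatorname{sgn}(r)\mathbf 1_{\{|r|>\cos h\}}$, $0<h\le\pi/2$. For such a step, the integrand in (13) is even and $\pi$-periodic.

Put $A(\xi)=\sin\xi-\sin(m\xi)/m$, which is positive on $(0,\pi/2]$. The integral from $0$ to $\xi$ equals $A(\min\{\xi,h\})$ for $0\le\xi\le\pi-h$, and $2A(h)-A(\pi-\xi)$ for $\pi-h\le\xi\le\pi$.

Both values are nonnegative, because $A(\xi)\le2A(h)$ for $0\le\xi\le h$. To see this, note that $A$ increases on $[0,2\pi/(m+1)]$. If $h$ lies beyond this interval, then $m\sin h\ge4m/(m+1)\ge3$, and

$$A(\xi)\le\sin h+1/m\le2(\sin h-1/m)\le2A(h).$$

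Cut the window at the multiples of $\pi$. Each piece contributes a nonnegative amount, and $[0,\pi]$ contributes $2A(h)>0$. The claim follows.

*All frequencies.* Define linear functionals

$$T_0(w)=w(0)-w(\pi),\qquad T_1(w)=\int g(\cos\theta)w\,\mathrm d\theta-B_0w'(0)-B_1w'(\pi),$$

choosing $B_0,B_1$ so that $T_1$ annihilates $\sin\theta$ and $\theta\sin\theta$. We have

$$T_0(v_{\omega,\varphi})=(1-\cos\varphi)+\{1+\cos(\pi\omega+\varphi)\}\ge0,$$

with zeros only at $(m,0)$ for odd $m$.

Near $(1,0)$, $T_0$ is at least a constant times the squared distance to that point, while $T_1$ vanishes to second order. Near the other zeros, $T_1>0$ by the claim. Compactness gives a constant $B_2$ such that $T_1+B_2T_0\ge0$ on all $v_{\omega,\varphi}$. Hence $T_0(v)\ge0$ and $T_1(v)+B_2T_0(v)\ge0$.

Since $|\cos\theta+v|\le1$, we have $v(0)\le0\le v(\pi)$. So both values vanish. The points $0$ and $\pi$ are then interior extrema of $\cos\theta+v$, and $v'(0)=v'(\pi)=0$. The inequality $T_1(v)+B_2T_0(v)\ge0$ reduces to (13). ∎

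### E. Proof of Lemma 5

Choose $n$ with $\mathsf EJ_n(S_K)>\alpha$, and put $P_0=\nabla J_n(S_K)$. Its Fourier coefficients $b_m=\mathsf E[P_0\overline{U^m}]$ are invariant under permutations of $m$. Rotating all the $U_k$ together shows that they vanish unless $\sum_km_k=1$. Each $U_k$ has coefficient $\lambda_0=\mathsf E[P_0\bar S_K]\ge0$, and

$$\lambda_0-\mathsf E\Lambda(P_0)=\mathsf EJ_n(S_K).$$

Let $\sum_km_k=1$. The integer vector $m$ is not constant and has nonzero sum, so its permutations span $\mathbb R^K$. Choose $K$ linearly independent permutations $m^{(i)}$. The map $U\mapsto(U^{m^{(i)}})_i$ is a surjective homomorphism of $\mathbb T^K$ and preserves Haar measure.

For any $\phi\in\mathbb T$, the variable $S'=\frac\phi K\sum_iU^{m^{(i)}}$ therefore has the law of $S_K$. Since $|P_0|\le n$,

$$\operatorname{Re}(\bar\phi b_m)-\mathsf E\Lambda(P_0)=\mathsf E\{\operatorname{Re}(P_0\bar S')-\Lambda(P_0)\}\le\mathsf EJ_n(S')=\lambda_0-\mathsf E\Lambda(P_0).$$

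Thus $|b_m|\le\lambda_0$. Take $P$ to be a long Fourier partial sum of $P_0+\eta\sum_kU_k$ with small $\eta>0$, and $\lambda=\lambda_0+\eta$. The Lipschitz property of $\Lambda$ preserves the required strict inequality. ∎

### F. Proof of Theorem 3

Write $L=\ln F$. Limits of random quantities are in probability, and "with high probability" means with probability tending to one.

*1) The constants:* We have $\mathsf E|S_K|^2=1/K$ and $\mathsf E|S_K|^{2p}\le p!K^{-p}$ for positive integers $p$. The function $\ell^p$ is convex, and $S_K$ is an average of means of pairs. Hence $\mathsf E\ell^p(S_K)\le\mathsf E\ell^p(S_2)<\infty$. By (10) and the Cauchy–Schwarz inequality,

$$\kappa_K\asymp1/K,\qquad \kappa_K=1/K+O(K^{-2}),\qquad \mathsf EJ^p(S_K)\le C_pK^{-p}.$$

By monotonicity in $M$, we may take $M=\lfloor(1-\epsilon)L/\kappa_K\rfloor$ for failure and $M=\lceil(1+\epsilon)L/\kappa_K\rceil$ for success. In both cases $M\asymp KL=F^{o(1)}$.

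*2) Failure:* Each $x(t_j)$ has the law of $S_K$. Given $t_1,t_2$, the variables $\phi_ke_{f_k}(t_1)$ are uniform and independent of the frequencies. Also, $f_k(t_2-t_1)$ modulo $1$ is within total variation distance $1/(F|t_2-t_1|)$ of uniform.

Separating the event $|t_2-t_1|<F^{-1/2}$, we see that the law of $(x(t_1),x(t_2))$ is within $(K+2)F^{-1/2}$ of the product law. The fourth moment bound and Cauchy–Schwarz give

$$\operatorname{Var}\sum_jJ(x(t_j))\le CM/K^2+CM^2K^{1/2}F^{-1/4}=o(L^2).$$

The mean of this sum is at most $(1-\epsilon)L$. With $N=\lfloor F/2\rfloor$ and any fixed $\delta>0$,

$$\Pr\{|x(t_j)|>1-N^{-\delta}\}\le\Pr\{|U_1+U_2|>2-KN^{-\delta}\}\le C(KN^{-\delta})^{1/2}=o(1/M).$$

So (8) holds with high probability for $z=x$, with $\epsilon/2$ in place of $\epsilon$. Apply Lemma 4 conditionally on the tones, and then Proposition 1(b).

*3) Preliminaries for success:* With high probability the sums $f_k+f_l$, $k\le l$, are $F^{1/2}$-separated, and hence so are the tones. We work on this event.

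Let $\psi(t)\in\mathbb C^{2K}$ have entries $e_{f_k}(t)$ followed by $\sqrt{12}\,te_{f_k}(t)$. Put

$$\mathbf G=\frac1M\sum_j\bar\psi(t_j)\psi(t_j)^\intercal,\qquad v(f)=\frac1M\sum_j\psi(t_j)\bar e_f(t_j).$$

The entries of $\mathbf G\beta$ are the values of $v^\intercal\beta$ at the tones, followed by a fixed nonzero multiple of its derivatives there.

Given the frequencies, $\|\mathsf E\mathbf G-\mathbf I\|\le CKF^{-1/2}$ and $\|\psi\|^2\le4K$. The matrix Chernoff inequality [17] gives

$$\Pr\{\|\mathbf G-\mathbf I\|>\delta\}\le4Ke^{-\delta^2M/(CK)}$$

for fixed $\delta\in(0,1)$ and large $F$. Thus $\|\mathbf G-\mathbf I\|\to0$, and the $\boldsymbol\gamma(f_k)$ are linearly independent with high probability.

Let $\sigma(f)=\sin(\pi f)/(\pi f)$. For fixed $R\ge1$, call $[f_k-R,f_k+R]$ a *tone interval*. Suppose that, uniformly in $k$,

$$Q(f_k)=\lambda\phi_k,\qquad Q'(f_k)=0,\qquad \|Q(f_k+\cdot)-\lambda\phi_k\sigma\|_{C^2[-R,R]}=o(\lambda). \tag{14}$$

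Since $|\sigma(f)|\le1-bf^2$ on $[-R,R]$ for some $b>0$, we then have $|Q|<\lambda$ on the punctured tone intervals. It therefore suffices to construct $Q$ satisfying (14), with $|Q|<\lambda$ in the rest of the band. Passing to subsequences, we may assume that $K$ is fixed or that $K\to\infty$.

*4) Success for fixed $K$:* By Lemma 5, choose $P$ and $\eta>0$ with

$$\lambda=\mathsf E\Lambda(P)+\kappa_K/(1+\epsilon)+5\eta.$$

Put $c=P(\phi_1e_{f_1},\dots,\phi_Ke_{f_K})$, and define $q,\Psi$ by (7). With $\boldsymbol f=(f_k)_k$,

$$\hat c(f)=\sum_mb_m\phi^m\sigma(f-m\cdot\boldsymbol f).$$

For every fixed $m\ne0$ we have $|m\cdot\boldsymbol f|\to\infty$. Trigonometric approximation therefore gives $\int\Lambda(c)\to\mathsf E\Lambda(P)$, and the sample mean has the same limit.

The function $\exp\{\operatorname{Re}(P(U)\bar w)-\Lambda(P(U))\}-1$ on $\mathbb T^K\times\mathbb T$ has mean zero in $w$. A Fejér mean approximates it within $\eta/2$ using only terms $U^m\bar w^l$ with $l\ne0$. Hence, for a large fixed $R$, $\Psi\le e^\eta$ outside a bounded number of intervals $|f-m\cdot\boldsymbol f/l|\le R$. Include the tone intervals among these. On the rest of the band, Lemma 3 gives $|q|\le\lambda-2\eta$ with high probability.

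On these intervals $q-\hat c\to0$ in $C^2$. This follows from the Sobolev inequality, since $q-\hat c$ and its first three derivatives have mean square $O(1/M)$.

The centers in the formula for $\hat c$ drift apart. So $q$ satisfies the norm estimate in (14), and outside the tone intervals $|\hat c|$ stays below $\lambda$ by a fixed margin. As $\mathbf G\to\mathbf I$, some $\beta\to0$ makes $Q=q+v^\intercal\beta$ satisfy the two equalities in (14). This correction tends to zero uniformly with two derivatives, which proves success.

*5) Success for $K\to\infty$:* Take $R=50/\epsilon$ and

$$\lambda=2/K,\quad \beta_0=\lambda[\phi_1\cdots\phi_K\ \ 0\cdots0]^\intercal,\quad \beta=\mathbf G^{-1}\beta_0,\quad Q=v^\intercal\beta.$$

The equalities in (14) hold. We compare $Q$ with $q=v^\intercal\beta_0$, which is (7) for $c=2x$.

*Away from the tones.* Since $|c|\le2$, Taylor's formula and (9) give

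$$\Psi(f,\phi)\le1+|\hat c(f)|+\tfrac14|\widehat{c^2}(2f)|+C\int|c|^3.$$

Outside the tone intervals, $|\hat c|\le\lambda\{1/(\pi R)+o(1)\}$. Separation of the pair sums gives $|\widehat{c^2}|=O(\lambda^2)$. Also $\mathsf E\int|c|^3=O(\lambda^{3/2})$. With high probability Lemma 3 therefore applies with $\eta=\lambda/R$.

By (9), $M^{-1}\sum_j\Lambda(c(t_j))\le\beta_0^*\mathbf G\beta_0/4=(1/2+o(1))\lambda$. So, in the band outside the tone intervals,

$$|q|\le\lambda\Big\{\frac12+\frac1{2(1+\epsilon)}+\frac2R+o(1)\Big\}\le(1-\epsilon/5)\lambda. \tag{15}$$

*Near the tones.* The summands of $q$ and of its first two derivatives are bounded by $C$ and have variance $O(\lambda)$. Bernstein's inequality bounds the probability of a deviation $\delta\lambda$, $0<\delta<1$, by $4e^{-\delta^2L/C}$. A $1/M$-net of the tone intervals has $F^{o(1)}$ points, and the error between them is $O(1/M)=o(\lambda)$. With $\tilde v=v-\hat\psi$, we obtain

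$$\tilde v^\intercal\beta_0=q-\hat c=o(\lambda)\quad\text{in }C^2,\text{ uniformly over the tone intervals.} \tag{16}$$

*The correction.* We use the vector Bernstein inequality [18, Sec. 8.9]. Let $Y_j$ be independent, identically distributed and centered, with $\|Y_j\|\le B$ and $\mathsf E|u^*Y_j|^2\le V$ for unit vectors $u$. If $Z=\|\sum_{j\le M}Y_j\|$ and $\mu^2=\mathsf EZ^2$, then

$$\Pr\{Z\ge\mu+\tau\}\le\exp\Big(-\frac{\tau^2/2}{MV+2B\mu+\tau B/3}\Big).$$

For $M\tilde v^{(i)}(f)$, $i=0,1,2$, we have $B=O(\sqrt K)$, $V=O(1)$ and $\mu=O(\sqrt{MK})$. Take $\tau$ to be a large constant times $\sqrt{M(K+L)}$. Since $M\asymp KL$, the probability is at most $F^{-3}$. Thus, with high probability,

$$\|\tilde v^{(i)}(f)\|^2\le C(K+L)/M$$

on a $1/F$-net of $[-F,F]$ with $O(F^2)$ points.

Let $r=\tilde v^\intercal(\beta-\beta_0)$. Then $r^{(i)}(f)=\sum_k\phi_kd_k$, where $\boldsymbol d$ is independent of the phases and $\|\boldsymbol d\|\le\lambda\|\mathbf G^{-1}-\mathbf I\|\,\|\tilde v^{(i)}(f)\|$. The Cauchy–Schwarz and Hoeffding inequalities give

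$$|r^{(i)}(f)|\le C\|\boldsymbol d\|\sqrt{\min\{K,L\}}$$

on the whole net with high probability. Since $(K+L)\min\{K,L\}=O(M)$, this is $o(\lambda)$. The first three derivatives of $r$ are $O(\sqrt K\|\beta-\beta_0\|)=o(1)$, so the error between net points is $o(1/F)$. Hence $r=o(\lambda)$ in $C^2[-F,F]$.

*Conclusion.* Write $Q=\hat\psi^\intercal\beta+\tilde v^\intercal\beta_0+r$. By (16) and separation, uniformly in $k$,

$$Q(f_k+\cdot)=\beta(k)\sigma+\frac{\mathrm i\sqrt3}{\pi}\beta(K+k)\sigma'+o(\lambda)\quad\text{in }C^2[-R,R].$$

We have $\sigma(0)=1$, $\sigma'(0)=0$ and $\sigma''(0)\ne0$. The equalities in (14) thus force $\|\beta-\beta_0\|_\infty=o(\lambda)$, which gives the norm estimate in (14).

Finally, separation gives $\sup_f\|\hat\psi(f)\|_1=O(1)$. Therefore $Q-q=r+\hat\psi^\intercal(\beta-\beta_0)=o(\lambda)$ throughout the band, and (15) completes the proof. ∎

## References

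[1] K. Mahata and M. M. Hyder, "Frequency estimation from arbitrary time samples."

[2] L. Eyer and P. Bartholdi, "Variable stars: Which Nyquist frequency?" *Astron. Astrophys. Suppl. Ser.*, vol. 135, 1999.

[3] J. Pelt, "High frequency limits in periodicity search from irregularly spaced data," arXiv:0904.3880, 2009.

[4] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] H. Rauhut, "Random sampling of sparse trigonometric polynomials," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[6] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] C. Poon, N. Keriven, and G. Peyré, "A dual certificates analysis of compressive off-the-grid recovery," arXiv:1802.08464, 2018.

[8] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

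[9] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[10] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, 2014.

[11] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[12] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Struct. Algorithms*, vol. 3, 1992.

[13] M. Pafis, "Cramér transform, half-space depth and threshold phenomena for convex bodies," arXiv:2608.29972, 2026.

[14] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[15] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*. North-Holland, 1976.

[16] R. J. Duffin and A. C. Schaeffer, "Some inequalities concerning functions of exponential type," *Bull. Amer. Math. Soc.*, vol. 43, 1937.

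[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
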